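\documentclass[aps,pra]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Local solutions of low-rank Maximum Likelihood Estimation in Quantum State Tomography: worst-case likelihood gap and estimation error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In maximum likelihood tomography of a large system, the $d\times d$ density matrix is often parameterized by a factor with only $r<d$ rows. The resulting problem can have non-global local minima. We determine how much they can cost, for an arbitrary measurement with finitely many outcomes. For $2\le r<d$ and any data, the negative log-likelihood per count of every local minimizer is within $\log[r/(r-1)]$ of the minimum over all density matrices, and this constant is exact. For $N$ independent outcomes from any state, the worst local minimizer predicts the outcome probabilities with expected squared Hellinger error $O(1/r+\sqrt{d/N})$, with a universal constant and no logarithmic factor. For measurements given by $4$-designs, the same rate holds for the squared Hilbert--Schmidt error. When $d\le N\le d^3$, no estimator of rank at most $r$ has a better worst-case rate. In this range, therefore, about $\sqrt{N/d}$ rows are necessary and sufficient for all local minimizers to attain the minimax rate. We also discuss Pearson's objective function, initial guesses and stopping criteria.
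\end{abstract}
\maketitle

\section{Introduction}

Quantum State Tomography (QST) infers a density matrix from measurements on many copies of a system. Its standard tool is maximum likelihood estimation (MLE) \cite{hradil}. To avoid the positivity and trace constraints, one commonly writes $\rho=T^\dagger T/\tr(T^\dagger T)$ and minimizes over $T$ \cite{james}. This destroys convexity, and raises the question of whether local minima spoil the reconstruction. Gon\c{c}alves, Gomes-Ruggiero, Lavor, Jim\'enez Far\'ias and Souto Ribeiro \cite{source} proved that they do not when $T$ is a $d\times d$ triangular matrix with nonzero diagonal: every such local minimizer is global.

A square factor is too large for systems of many qubits. For this reason, and also for model selection \cite{usami}, one uses a factor with $r<d$ rows \cite{bm,aditi,oberender,qin}. The argument of \cite{source} then fails, because the parameterization no longer covers the state space. For general convex functions, non-optimal second-order stationary points occur even with $r=d-1$ \cite{bbjn,ding}. The positive results known to us require the solution to be rank deficient \cite{journee}, or concern least squares with a low-rank state and measurements satisfying further conditions \cite{kyrillidis,mcrae}. For linear semidefinite programs with diagonal constraints, Mei, Misiakiewicz, Montanari and Oliveira \cite{mei} showed that local optima of rank $r$ have relative error $O(1/r)$. For the likelihood, Barvinok's rounding \cite{barvinok} shows that good low-rank approximations exist in every dimension, but says nothing about local minimizers.

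What finally matters is the distance to the true state. Nearly optimal error bounds are known for spectral estimators with structured measurements \cite{haah,guta}. For arbitrary measurements, averaging the iterates of the online method of \cite{lin} gives relative entropy risk $O(\sqrt{d\log d/N})$ from $N$ copies. Neither result concerns the maximizers of the likelihood, local or global.

In this paper we answer the question of \cite{source} for thin factors, with an arbitrary finite measurement and an arbitrary state. We first find the exact worst-case likelihood gap of a local minimizer. Per count, it is infinite for $r=1<d$, equal to $\log[r/(r-1)]$ for $2\le r<d$, and zero for $r=d$. We then prove that, for $r\ge2$ and $N$ independent outcomes, the worst local minimizer has expected squared Hellinger error at most a universal constant times
\[
\frac1r+\sqrt{\frac dN}.
\]
For $d\le N\le d^3$, no estimator of rank at most $r$ improves this rate in the worst case over states and measurements. In that sense local minima cost only a constant factor, at every rank. To our knowledge, the bound without logarithms is new even for the global MLE.

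Section \ref{mle} introduces the objective functions and the measures of error, and Section \ref{param} the parameterization. Section \ref{theory} studies the values of the objective at local solutions. Section \ref{stat} relates these values to the estimation error. The main results follow as corollaries in Section \ref{main}. Section \ref{examples} contains examples and a method that works from any initial guess of positive likelihood, and Section \ref{conclusion} closes the paper.

\section{MLE and Estimation Error}\label{mle}

Throughout, $d\ge2$, $\cS$ is the set of $d\times d$ density matrices, $\|\cdot\|$ is the Euclidean or Hilbert--Schmidt norm, and logarithms are natural. A POVM is a finite family of nonzero matrices $O_\mu\succeq0$ with $\sum_\mu O_\mu=I$. We write $p_\mu(X)=\tr(O_\mu X)$.

\subsection{Maximum Likelihood Estimation}

The data are a probability vector $f$. In an experiment $f_\mu=n_\mu/N$, where $n_\mu$ is the number of occurrences of $\mu$ among $N$ outcomes. Let $J=\{\mu: f_\mu>0\}$. The negative log-likelihood per count is
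\begin{equation}
F_1(\rho)=-\sum_{\mu\in J}f_\mu\log p_\mu(\rho).
\end{equation}
The Gaussian approximation used in \cite{james,source} leads instead to Pearson's function
\begin{equation}\label{pearson}
F_2(\rho)=\sum_\mu\frac{[p_\mu(\rho)-f_\mu]^2}{2p_\mu(\rho)}
=\sum_{\mu\in J}\frac{f_\mu^2}{2p_\mu(\rho)}-\frac12 .
\end{equation}
Both functions are $+\infty$ if $p_\mu(\rho)=0$ for some $\mu\in J$. We measure suboptimality by
\begin{equation}
\gap_1(\rho)=F_1(\rho)-\min_{\cS}F_1,\qquad
\gap_2(\rho)=\log\frac{1+2F_2(\rho)}{1+2\min_{\cS}F_2}.
\end{equation}
The minima are over density matrices of all ranks.

\subsection{Estimation Error}

An arbitrary POVM need not distinguish all states. We therefore compare states through the Hellinger distance $h$ between their predictions,
\begin{equation}
h^2(\rho,\sigma)=\sum_\mu\Big(\sqrt{p_\mu(\rho)}-\sqrt{p_\mu(\sigma)}\Big)^2\le2 .
\end{equation}

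For some POVMs this controls the state itself. Unit vectors $\phi_\mu$ with probabilities $u_\mu>0$ form a $4$-design if $\sum_\mu u_\mu(\phi_\mu\phi_\mu^\dagger)^{\otimes4}$ equals the corresponding Haar average. Finite designs exist in every dimension, by Carath\'eodory's theorem. A design defines the POVM $O_\mu=d\,u_\mu\phi_\mu\phi_\mu^\dagger$, for which
\begin{equation}\label{design}
\|\rho-\sigma\|\le3\sum_\mu|p_\mu(\rho)-p_\mu(\sigma)|\le6\,h(\rho,\sigma).
\end{equation}
The second inequality is Cauchy--Schwarz. The first is from \cite{ae,mww}, and we recall its proof. Put $Y=\rho-\sigma$ and $y_\mu=d\,\phi_\mu^\dagger Y\phi_\mu$. The Haar moments are
\[
\sum_\mu u_\mu y_\mu^2=\frac{d\,\|Y\|^2}{d+1},\qquad
\sum_\mu u_\mu y_\mu^4=\frac{d^3\,(3\|Y\|^4+6\tr Y^4)}{(d+1)(d+2)(d+3)}\le\frac{9d^3\|Y\|^4}{(d+1)^3}.
\]
H\"older's inequality gives $\sum u_\mu|y_\mu|\ge(\sum u_\mu y_\mu^2)^{3/2}(\sum u_\mu y_\mu^4)^{-1/2}\ge\|Y\|/3$.

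\section{Parameterized Density Matrix}\label{param}

Fix $1\le r\le d$. The states of rank at most $r$ are the matrices
\begin{equation}
\rho(T)=\frac{T^\dagger T}{\tr(T^\dagger T)},\qquad T\in\C^{r\times d}\setminus\{0\}.
\end{equation}

\begin{defi}
A \emph{local solution with $r$ rows} for an objective $F$ is a nonzero $T\in\C^{r\times d}$ such that $p_\mu(\rho(T))>0$ for all $\mu\in J$, and at which $F(\rho(T))$, as a function of $2rd$ real variables, has zero gradient and positive semidefinite Hessian.
\end{defi}

Local minimizers of $F_1(\rho(T))$ and $F_2(\rho(T))$ are always understood to have finite value, so they are local solutions.

One may also keep only the first $r$ rows of the triangular factor of \cite{james,source}. A local minimizer among such matrices, if its diagonal has no zero, is a local minimizer in $\C^{r\times d}$. Indeed, by continuity of the QR factorization of the leading $r\times r$ block, every nearby matrix is a unitary matrix times a nearby triangular one, and $\rho(UT)=\rho(T)$ for unitary $U$. Our results thus cover these minimizers as well.

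\section{The local solutions and the feasible set $\cS$}\label{theory}

We begin with a general class of convex functions, and afterwards specialize to $F_1$ and $F_2$. In \cite{source}, the segment from a local solution to the optimum is lifted to parameter space. With $r<d$ this is impossible in general. Instead, we add the same vector to each row of $T$ in turn and sum the second-order conditions, a device related to those of \cite{mei,mcrae}. The gain is then counted $r$ times, while the following assumption bounds the total cost of curvature independently of $r$ and $d$.

\medskip
\noindent{\bf Assumption A1.} Up to an additive constant, $F(X)=\sum_{\mu\in J}\ell_\mu(p_\mu(X))$ for $X\succeq0$. Each $\ell_\mu$ is of class $C^2$ on $(0,\infty)$ and is extended to $0$ by its limit. For some $\alpha>0$,
\[
0\le x\,\ell_\mu''(x)\le-\alpha\,\ell_\mu'(x)\qquad\text{for all }x>0,\ \mu\in J.
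\]

Let $\|T\|=1$ and $\rho=T^\dagger T$, and suppose $p_\mu=p_\mu(\rho)>0$ on $J$. Define
\[
R=-\sum_{\mu\in J}\ell_\mu'(p_\mu)\,O_\mu\succeq0,\qquad\lambda=\tr(R\rho),
\]
and let $\Lambda\ge\lambda$ be the largest eigenvalue of $R$. Since $F$ is convex,
\begin{equation}\label{convex}
F(c\,\omega)\ge F(\rho)-\tr[R(c\,\omega-\rho)]\ge F(\rho)+\lambda-c\Lambda
\qquad(\omega\in\cS,\ c>0).
\end{equation}
Call $\Delta\in\C^{r\times d}$ tangent if $\re\tr(\Delta T^\dagger)=0$. For tangent $\Delta$ and real $s$,
\[
p_\mu(\rho(T+s\Delta))=\frac{p_\mu+2s\re\tr(\Delta O_\mu T^\dagger)+s^2\tr(\Delta O_\mu\Delta^\dagger)}{1+s^2\|\Delta\|^2}.
\]
Hence $F(\rho(T+s\Delta))=F(\rho)-2s\re\tr(\Delta RT^\dagger)+s^2Q(\Delta)+o(s^2)$, where
\begin{equation}\label{hess}
Q(\Delta)=\tr[\Delta(\lambda I-R)\Delta^\dagger]+2\sum_{\mu\in J}\ell_\mu''(p_\mu)\,[\re\tr(\Delta O_\mu T^\dagger)]^2 .
\end{equation}
Thus $T$ is stationary if and only if $TR=\lambda T$. At a local solution we also have $Q(\Delta)\ge0$ for every tangent $\Delta$.

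\begin{teo}\label{landscape}
Let $F$ satisfy Assumption A1, and let $T$ be a local solution with $r$ rows. If $r>\alpha$, then
\[
F(\rho(T))\le F\big((1-\alpha/r)\,\omega\big)\qquad\text{for every }\omega\in\cS .
\]
If $r=d$, then $\rho(T)$ minimizes $F$ on $\cS$.
\end{teo}

\begin{proof}
By scale invariance we may take $\|T\|=1$. If $\Lambda=\lambda$, both claims follow from \eqref{convex}. Suppose $\Lambda>\lambda$, and let $v$ be a unit vector with $Rv=\Lambda v$. Then $\Lambda Tv=TRv=\lambda Tv$, so $Tv=0$. Consequently $wv^\dagger$ is tangent for every $w\in\C^r$.

Let $e_1,\dots,e_r$ be the standard basis of $\C^r$. Summing \eqref{hess} over the $2r$ directions $e_jv^\dagger$ and $ie_jv^\dagger$ gives
\[
0\le2r(\lambda-\Lambda)+2\sum_{\mu\in J}\ell_\mu''(p_\mu)\,\|TO_\mu v\|^2 .
\]
By Cauchy--Schwarz, $\|TO_\mu v\|^2\le\|TO_\mu^{1/2}\|^2\|O_\mu^{1/2}v\|^2=p_\mu\,v^\dagger O_\mu v$. By Assumption A1, the sum over $\mu$ is therefore at most $\alpha\,v^\dagger Rv=\alpha\Lambda$. We obtain $(1-\alpha/r)\Lambda\le\lambda$, and \eqref{convex} proves the first claim.

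The second claim is the known rank deficiency argument \cite{journee}. If $r=d$, the equation $Tv=0$ shows that $T$ is singular, so there is a unit vector $w$ with $T^\dagger w=0$. Then $Q(wv^\dagger)=\lambda-\Lambda<0$, a contradiction. Hence $\Lambda=\lambda$ in this case.
\end{proof}

\begin{prop}\label{a1}
For $\alpha\in\{1,2\}$, the function $F_\alpha$ satisfies Assumption A1 with constant $\alpha$. Its local solutions with $r>\alpha$ rows satisfy $\gap_\alpha(\rho(T))\le\log[r/(r-\alpha)]$.
\end{prop}

\begin{proof}
Take $\ell_\mu(x)=-f_\mu\log x$ for $F_1$. For $F_2$, use the last expression in \eqref{pearson} and take $\ell_\mu(x)=f_\mu^2/(2x)$. In both cases $x\ell_\mu''=-\alpha\ell_\mu'>0$. Moreover $F_1(c\,\omega)=F_1(\omega)-\log c$ and $1+2F_2(c\,\omega)=[1+2F_2(\omega)]/c$. Apply Theorem \ref{landscape} with $\omega$ a minimizer.
\end{proof}

Next we show that this bound cannot be lowered.

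\begin{prop}\label{sharp}
Let $\alpha\in\{1,2\}$ and $1\le r<d$, and let $L>1$ satisfy $(1-\alpha/r)L<1$. There are a POVM and a pure state $\sigma$ such that, for the noiseless data $f=p(\sigma)$, the function $F_\alpha(\rho(T))$ has a local minimizer with $r$ rows and $\gap_\alpha=\log L$.
\end{prop}

\begin{proof}
Write $\C^d=\C^r\oplus\C e\oplus\C^{d-r-1}$, with $\|e\|=1$. Take a $4$-design in $\C^r$, and replace each vector $x$ by $\pm x,\pm ix$, each with a quarter of its probability. Call the resulting family $(u_\mu,x_\mu)$, $\mu\in J$. For $z\in\C^r$ and Hermitian $H$ we have
\begin{equation}\label{moments}
\begin{gathered}
\sum u_\mu x_\mu x_\mu^\dagger=\frac{I_r}r,\qquad
\sum u_\mu(\re x_\mu^\dagger z)^2=\frac{\|z\|^2}{2r},\\
\sum u_\mu(x_\mu^\dagger Hx_\mu)^2=\frac{\|H\|^2+(\tr H)^2}{r(r+1)},
\end{gathered}
\end{equation}
and odd functions of $x_\mu$ average to zero. Put
\[
a_\mu=\sqrt{r/L}\;x_\mu+e,\qquad O_\mu=u_\mu a_\mu a_\mu^\dagger .
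\]
These operators sum to $L^{-1}I_r\oplus1\oplus0\preceq I$. Complete them to a POVM with one more element $O_0$.

For $\sigma=ee^\dagger$ we get $f_\mu=u_\mu$ on $J$ and $f_0=0$. Since $\sigma$ fits the data exactly, it minimizes $F_\alpha$. The matrix $T_0=r^{-1/2}[\,I_r\ \ 0\ \ 0\,]$ has $p_\mu=u_\mu/L$ on $J$, so its gap is $\log L$.

It remains to show that $T_0$ is a local minimizer. After multiplying $F_\alpha$ by a positive constant, we have $-\ell_\mu'(p_\mu)=L$ and $\ell_\mu''(p_\mu)=\alpha L^2/u_\mu$. Then $R=I_r\oplus L\oplus0$ and $\lambda=1$, so $T_0$ is stationary. Let $\Delta=[\,H\ \ z\ \ C\,]$ be tangent, with $H$ Hermitian. Then
\[
\tr(\Delta O_\mu T_0^\dagger)=\frac{u_\mu}{\sqrt L}\Big(\sqrt{r/L}\;x_\mu^\dagger Hx_\mu+x_\mu^\dagger z\Big).
\]
From \eqref{hess} and \eqref{moments},
\[
Q(\Delta)=\frac{2\alpha}{r+1}\big[\|H\|^2+(\tr H)^2\big]+\Big[1-\Big(1-\frac\alpha r\Big)L\Big]\|z\|^2+\|C\|^2 ,
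\]
which is positive definite. So $T_0$ is a strict local minimizer among matrices of unit norm with Hermitian leading block. Any matrix near $T_0$ is brought to a nearby matrix of this kind by normalization and by the polar decomposition of its leading block. Neither operation changes $\rho(T)$, and the claim follows.
\end{proof}

\section{The likelihood gap and the estimation error}\label{stat}

From now on the $N$ outcomes are independent, with distribution $q=p(\sigma)$ for an unknown $\sigma\in\cS$. We show that all states with a small gap are accurate, simultaneously.

The proof uses three known tools: the change of measure inequality of PAC-Bayesian density estimation \cite{zhang}, the midpoint argument for convex models \cite{geer}, and Gaussian rounding \cite{barvinok}. To avoid a logarithmic loss, we take as reference covariance the population version of Blume-Kohout's hedged estimate \cite{hedged}. Its optimality equation lets the estimation error absorb the unbounded part of the cost of changing measure.

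\begin{teo}\label{risk}
For every POVM, every $\sigma\in\cS$ and every $0<\delta<1$, with probability at least $1-\delta$ all $\rho\in\cS$ satisfy
\begin{equation}\label{riskbound}
h^2(\rho,\sigma)\le26\,\gap_1(\rho)+400\sqrt{\frac dN}+\frac{104}N\log\frac1\delta .
\end{equation}
\end{teo}

\begin{proof}
Since $h^2\le2$, we may assume $N\ge9d$. Put $k=\lceil\frac13\sqrt{N/d}\,\rceil$ and $\beta=4k/N$.

\emph{The reference state.} Let $\tau$ maximize $\sum_\mu q_\mu\log p_\mu(\tau)+\beta\log\det\tau$ on $\cS$. The maximum is attained at a positive definite matrix, which does not depend on the sample. Write $t_\mu=p_\mu(\tau)>0$. The Lagrange condition is
\[
\sum_\mu\frac{q_\mu}{t_\mu}O_\mu+\beta\tau^{-1}=(1+\beta d)\,I ,
\]
where the multiplier is found by taking the trace against $\tau$. Hence
\begin{equation}\label{kkt}
\beta\,[\tr(\tau^{-1}\omega)-d]=\sum_\mu q_\mu\Big(1-\frac{p_\mu(\omega)}{t_\mu}\Big)\qquad(\omega\in\cS).
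\end{equation}
Taking $\omega=\sigma$, we find
\begin{equation}\label{chi}
h^2(\tau,\sigma)\le\chi^2:=\sum_\mu\frac{(q_\mu-t_\mu)^2}{t_\mu}=\sum_\mu\frac{q_\mu^2}{t_\mu}-1\le\beta d .
\end{equation}

\emph{Gaussian rounding.} For $\omega\succ0$, let $\gamma_\omega$ be the law of $k$ independent circular complex Gaussian vectors $g_1,\dots,g_k$ with mean zero and covariance $\omega$. Put $W=k^{-1}\sum_jg_jg_j^\dagger$. Diagonalizing $\omega^{1/2}O_\mu\omega^{1/2}$ shows that $p_\mu(W)/p_\mu(\omega)$ is a convex combination of Gamma variables of shape $k$ and mean $1$. The logarithm of such a variable has mean $\psi(k)-\log k\ge-1/k$, where $\psi$ is the digamma function. By concavity,
\begin{equation}\label{round}
\int\log p_\mu(W)\,d\gamma_\omega\ge\log p_\mu(\omega)-\frac1k,\qquad
\int\sqrt{p_\mu(W)}\,d\gamma_\omega\le\sqrt{p_\mu(\omega)} .
\end{equation}
The relative entropy between two of these laws is
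\begin{equation}\label{kl}
D(\gamma_\omega\|\gamma_\tau)=k\,[\tr(\tau^{-1}\omega)-d-\log\det(\tau^{-1}\omega)] .
\end{equation}

\emph{One event for all states.} Define
\[
m(W)=\sum_\mu q_\mu\sqrt{\frac{p_\mu(W)}{t_\mu}},\qquad
Z(W)=\frac N2\sum_{\mu\in J}f_\mu\log\frac{p_\mu(W)}{t_\mu}+N[1-m(W)] .
\]
For fixed $W$, independence of the outcomes gives $\E\,e^{Z(W)}=(m\,e^{1-m})^N\le1$, with $m=m(W)$. By Fubini's theorem and Markov's inequality, $\int e^Zd\gamma_\tau\le1/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality applied to $\int e^Z(d\gamma_\tau/d\gamma_\omega)\,d\gamma_\omega$ yields
\begin{equation}\label{dv}
\int Z\,d\gamma_\omega\le D(\gamma_\omega\|\gamma_\tau)+\log\frac1\delta\qquad\text{for all }\omega\succ0 .
\end{equation}
We work on this event for the rest of the proof.

\emph{The midpoint.} Let $\rho\in\cS$ have finite gap, and set
\[
\omega=\frac{\rho+\tau}2,\qquad y_\mu=\frac{p_\mu(\omega)}{t_\mu},\qquad a=\sum_\mu q_\mu(1-\sqrt{y_\mu}) .
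\]
By convexity, $F_1(\omega)-F_1(\tau)\le\frac12[F_1(\rho)-F_1(\tau)]\le\frac12\gap_1(\rho)$. Together with \eqref{round}, this gives
\[
\int Z\,d\gamma_\omega\ge Na-\frac N2\Big[\frac12\gap_1(\rho)+\frac1k\Big] .
\]
To bound the relative entropy, use \eqref{kkt} and \eqref{kl}, together with $\omega\succeq\tau/2$ and $1-y\le2(1-\sqrt y)$:
\[
D(\gamma_\omega\|\gamma_\tau)\le\frac k\beta\sum_\mu q_\mu(1-y_\mu)+kd\log2\le\frac{Na}2+kd\log2 .
\]
Inserting both estimates in \eqref{dv}, we obtain
\begin{equation}
a\le b:=\frac12\gap_1(\rho)+\frac1k+\frac{2kd\log2+2\log(1/\delta)}N .
\end{equation}

\emph{Return to the Hellinger distance.} Let $\eta=h(\omega,\tau)$, so that $\eta^2=\sum_\mu t_\mu(1-\sqrt{y_\mu})^2$. As $t$ and $p(\omega)$ are probability vectors,
\[
\frac{\eta^2}2=\sum_\mu t_\mu(1-\sqrt{y_\mu})=a+\sum_\mu(t_\mu-q_\mu)(1-\sqrt{y_\mu})\le b+\chi\eta\le b+\chi^2+\frac{\eta^2}4 .
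\]
Thus $\eta^2\le4b+4\chi^2$. For $x\ge0$, $t>0$ and $\bar x=(x+t)/2$ we have
\[
|\sqrt x-\sqrt t|=\frac{2(\sqrt{\bar x}+\sqrt t)}{\sqrt x+\sqrt t}\,|\sqrt{\bar x}-\sqrt t|\le(2+\sqrt2)\,|\sqrt{\bar x}-\sqrt t| .
\]
So $h(\rho,\tau)\le(2+\sqrt2)\eta$, and \eqref{chi} gives $h(\rho,\sigma)\le(2+\sqrt2)\eta+\chi$. By Cauchy--Schwarz and $\chi^2\le4kd/N$,
\[
h^2(\rho,\sigma)\le13(\eta^2+\chi^2)\le52b+65\chi^2
\le26\,\gap_1(\rho)+\frac{52}k+\frac{333\,kd}N+\frac{104}N\log\frac1\delta .
\]
Since $\frac13\sqrt{N/d}\le k\le\frac23\sqrt{N/d}$, the two middle terms sum to at most $378\sqrt{d/N}$.
\end{proof}

The matching lower bound follows the usual information-theoretic method, as in \cite{haah}. An estimator is any map from the $N$ outcomes to $\cS$.

\begin{prop}\label{lower}
Let $d\le N\le d^3$ and $1\le r\le d$. For every POVM and every estimator $\tilde\rho$ whose values have rank at most $r$,
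\[
\sup_{\sigma\in\cS}\E\,\|\tilde\rho-\sigma\|^2\ge\frac1{12801}\Big(\frac1r+\sqrt{\frac dN}\Big).
\]
\end{prop}

\begin{proof}
Denote the supremum by $M$. Put $k=\lceil\frac14\sqrt{N/d}\,\rceil$ and $m=d-k$. Then $k\le\sqrt{N/d}$, $k\le d/2\le m$ and $N\le16k^2d$. Let $B$ be a $k\times m$ matrix of independent uniform signs, and set
\[
T_B=\frac1{\sqrt{2k}}\,[\,I_k\ \ B/\sqrt m\,],\qquad Y_B=\frac1{20}\Big(T_B^\dagger T_B-\frac Id\Big).
\]
Since $\|T_B\|=1$, the matrix $\sigma_B=I/d+VY_BV^\dagger$ is a state for any unitary $V$. Also
\[
400\,\E\|Y_B\|^2\le\E\|T_BT_B^\dagger\|^2=\frac{4k+k(k-1)/m}{4k^2}\le\frac5{4k}.
\]

We now choose $V$. Let $u_\mu=\tr(O_\mu)/d$. For traceless Hermitian $Y$ and Haar distributed $V$,
\[
\E_V\,p_\mu(VYV^\dagger)^2=\|Y\|^2\,\frac{\tr O_\mu^2-(\tr O_\mu)^2/d}{d^2-1}\le\|Y\|^2u_\mu^2 ,
\]
because $\tr O_\mu^2\le(\tr O_\mu)^2$. We may therefore fix $V$ so that $\E_B\sum_\mu p_\mu(VY_BV^\dagger)^2/u_\mu\le1/(320k)$.

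The last sum is a chi-square divergence, and so it bounds $D(p(\sigma_B)\|u)$. If the true state is $\sigma_B$, the mutual information between $B$ and the sample is thus at most $N/(320k)$. The entries of $B$ are independent, so their individual mutual informations with the sample average to at most
\[
\frac N{320\,k^2m}\le\frac1{10}.
\]
By Pinsker's inequality, a uniform sign with mutual information $\iota$ is guessed wrongly with probability at least $(1-\sqrt{2\iota})/2$. By concavity of the square root, any guess of $B$ has at least $km/4$ wrong entries in expectation.

The upper right block of $V^\dagger\sigma_BV$ is $B/(40k\sqrt m)$. Guess $B$ from the signs of the real parts of the same block of $V^\dagger\tilde\rho V$. Each wrong sign contributes at least $1/(1600k^2m)$ to $\|\tilde\rho-\sigma_B\|^2$. Hence
\[
M\ge\frac1{6400k}\ge\frac1{6400}\sqrt{\frac dN}.
\]

Finally, a state of rank at most $r$ satisfies $\|\tilde\rho-I/d\|^2\ge1/r-1/d$. Since $1/d\le\sqrt{d/N}$, we get $M\ge1/r-\sqrt{d/N}$. Therefore $1/r+\sqrt{d/N}\le M+2\sqrt{d/N}\le12801\,M$.
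\end{proof}

\section{Main Result}\label{main}

We can now state what a local solution costs, first in likelihood and then in accuracy.

\begin{cor}\label{exact}
Let $\alpha\in\{1,2\}$ and $1\le r\le d$. The supremum of $\gap_\alpha(\rho(T))$ over all POVMs on $\C^d$, all data $f$ and all local solutions for $F_\alpha$ with $r$ rows equals
\[
\begin{cases}
+\infty,& r\le\alpha\ \text{ and }\ r<d,\\[2pt]
\log\dfrac r{r-\alpha},&\alpha<r<d,\\[6pt]
0,& r=d .
\end{cases}
\]
The supremum is unchanged if we allow only local minimizers and noiseless data from pure states.
\end{cor}

\begin{proof}
The upper bounds are Proposition \ref{a1} and the last claim of Theorem \ref{landscape}. For the lower bounds, use Proposition \ref{sharp} with $L\to\infty$ when $r\le\alpha$, and with $L\uparrow r/(r-\alpha)$ when $r>\alpha$.
\end{proof}

\begin{cor}\label{minimax}
There are universal constants $c,C>0$ with the following property. Let $2\le r\le d$, let the data be $N$ independent outcomes of a POVM on a state $\sigma$, and let $\mathcal T_r$ be the set of local solutions for $F_1$ with $r$ rows. Put $\varepsilon=1/r+\sqrt{d/N}$.
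\begin{enumerate}
\item[(i)] For every POVM and every $\sigma$,
\[
\E\sup_{T\in\mathcal T_r}h^2(\rho(T),\sigma)\le C\varepsilon .
\]
\item[(ii)] If the POVM is given by a $4$-design, then also $\E\sup_{T\in\mathcal T_r}\|\rho(T)-\sigma\|^2\le C\varepsilon$.
\item[(iii)] Let $d\le N\le d^3$, and let $\tilde\rho$ be any estimator of rank at most $r$. For every POVM, $\sup_\sigma\E\|\tilde\rho-\sigma\|^2\ge c\,\varepsilon$. For a $4$-design, also $\sup_\sigma\E\,h^2(\tilde\rho,\sigma)\ge c\,\varepsilon$.
\end{enumerate}
\end{cor}

\begin{proof}
By Corollary \ref{exact}, every $T\in\mathcal T_r$ has $\gap_1\le\log[r/(r-1)]\le2/r$, whatever the sample. Theorem \ref{risk} holds for all these points at once. Integrating its tail bound gives
\[
\E\sup_{T\in\mathcal T_r}h^2(\rho(T),\sigma)\le\frac{52}r+400\sqrt{\frac dN}+\frac{104}N ,
\]
which proves (i). Part (ii) follows from (i) and \eqref{design}. Part (iii) follows from Proposition \ref{lower} and \eqref{design}.
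\end{proof}

With $r=d$, part (iii) applies to all estimators. So, for $d\le N\le d^3$, the best possible worst-case rate is $\sqrt{d/N}$. Every local solution attains it once $r\ge\max\{2,\sqrt{N/d}\}$, and no estimator whose rank is of smaller order does. The number of real parameters needed is then of order $\sqrt{Nd}$ rather than $d^2$, even when the true state has full rank.

\section{Examples and Stopping Criteria}\label{examples}

The following examples are analytic. They indicate the scope of the two corollaries.

\medskip
\noindent{\bf Example 1.} With $r=101$ rows, every local solution for $F_1$ is within $\log1.01<0.01$ of the optimal log-likelihood per count. This holds for any number of qubits, and for Pauli measurements as for any others. It also holds for adaptively chosen single-copy measurements, since the proof of Theorem \ref{landscape} uses only that the observed operators are positive semidefinite.

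\medskip
\noindent{\bf Example 2.} Take $d=3$ and $r=2$ in Proposition \ref{sharp}. With $L=100$, Pearson's function has a local minimum of value $49.5$, while its global minimum is $0$. On the same data, all local solutions for $F_1$ have gap at most $\log2$. Thus the Gaussian approximation can make the local minima much worse.

\medskip
\noindent{\bf Example 3.} With $d=3$, $r=2$ and $L=3/2$, the same construction gives a local minimizer for $F_1$ whose state is orthogonal to the true one. The MLE is pure here, so choosing $r$ above its rank does not exclude non-global minima. There is no conflict with Corollary \ref{minimax}, because this POVM separates the two states only partially. The optimality in that corollary is a worst-case statement, and on a given data set the global solution can be much better.

\medskip
Reference \cite{source} stresses that an algorithm may stop before reaching a stationary point. Theorem \ref{risk} does not require stationarity. For $F_1$ we have $R=\sum_{\mu\in J}f_\mu O_\mu/p_\mu$ and $\lambda=1$, so \eqref{convex} with $c=1/\Lambda$ gives
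\begin{equation}\label{stop}
\gap_1(\rho)\le\log\Lambda .
\end{equation}
This is a form of the stopping rule of Glancy, Knill and Girard \cite{glancy}. To obtain the rate of Corollary \ref{minimax}, it suffices to stop when $\log\Lambda$ is of order $1/r+\sqrt{d/N}$.

Such a point can be reached without enlarging the factor. The method below is a Frank--Wolfe iteration \cite{hazan} in which the new vector is superposed at random on the existing rows. Fix a tolerance $\theta>0$ and repeat:
\begin{enumerate}
\item Normalize $T$, compute $\Lambda$ and a corresponding unit eigenvector $v$ of $R$, and put $L=(1-1/r)\Lambda$.
\item If $L\le1+\theta$, stop.
\item Put $s=(L-1)/(2NL^2)$, draw a complex Gaussian $g\in\C^r$ with covariance $I_r$, and replace $T$ by $T'=\sqrt{1-s}\,T+\sqrt{s/r}\;gv^\dagger$.
\end{enumerate}

\begin{prop}
Let $r\ge2$, let $f$ come from $N$ counts, and let $T_0$ be any initial guess with $F_1(\rho(T_0))<\infty$. The method stops after at most $4N(1+1/\theta)^2\gap_1(\rho(T_0))$ updates in expectation. Its output has $\gap_1\le\log[r/(r-1)]+\theta$.
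\end{prop}

\begin{proof}
The claim about the output follows from \eqref{stop}. Consider one update. Fix $\mu\in J$ and put $c_\mu=v^\dagger O_\mu v$. For $z\in\C^r$ let
\[
P(z)=\|(\sqrt{1-s}\,T+zv^\dagger)\,O_\mu^{1/2}\|^2 .
\]
With $\mathcal L=\sum_j\partial_{z_j}\partial_{\bar z_j}$ we have $\mathcal LP=rc_\mu$. Cauchy--Schwarz gives $\sum_j|\partial_{z_j}P|^2\le c_\mu P$. Therefore
\[
\mathcal L\log(P+b)\ge\frac{(r-1)c_\mu}{P+b}\qquad(b>0).
\]
Since $\mathcal L$ generates the heat flow $t\mapsto\sqrt t\,g$, the function
\[
t\mapsto\E\log\big[P(\sqrt t\,g)+(r-1)c_\mu(s/r-t)+b\big]
\]
is nondecreasing on $[0,s/r]$. Comparing its endpoints and letting $b\downarrow0$ gives
\[
\E\log p_\mu(T'^\dagger T')\ge\log p_\mu+\log[1+s(y_\mu-1)],\qquad y_\mu=\Big(1-\frac1r\Big)\frac{c_\mu}{p_\mu}.
\]

Here $\sum f_\mu y_\mu=L>1$. Since $f_\mu\ge1/N$ on $J$, we also have $\sum f_\mu(y_\mu-1)^2\le\sum f_\mu y_\mu^2\le NL^2$. Normalization costs nothing on average, because $\E\log\|T'\|^2\le\log\E\|T'\|^2=0$. Now $s\le1/2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. The expected decrease of $F_1$ is thus at least
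\[
s(L-1)-s^2NL^2=\frac{(1-1/L)^2}{4N}\ge\frac1{4N(1+1/\theta)^2}.
\]
The gap is nonnegative, so summing over the updates proves the bound.
\end{proof}

\section{Conclusion}\label{conclusion}

With fewer than $d$ rows, the parameterized likelihood can have non-global minima, but their depth is limited by the number of rows alone. For $2\le r<d$, the worst gap per count is exactly $\log[r/(r-1)]$. For Pearson's function, three rows are needed for a finite bound when $r<d$.

For the multinomial likelihood, independent outcomes and $d\le N\le d^3$, this loss is no larger in order than the worst-case error that every estimator of the same rank must incur. A search for the global minimum, or for a special initial guess, therefore cannot improve the worst-case rate. We have not tried to optimize the constants in the statistical bounds, and we make no statistical claim for Pearson's function.

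\end{document}
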